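# Tight Bounds for Truthful and Budget Balanced Online Double Auctions with Ample Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truthful online double auctions that may not run a deficit. An adversary chooses the traders' private valuations, arrival times and departure times, and each trader is active for at most a known number $\Delta$ of rounds. Randomisation is allowed, and truthfulness is in expectation. Suppose that supply covers demand, in the sense that every buyer can be assigned two sellers of his own who are active together in one of his rounds. If each buyer is active for one round, the optimal competitive ratio for social welfare is $\Theta(\sqrt{\Delta})$, although ratio $2$ is achievable with a subsidy or with verifiable active times. If buyers can also wait, the optimal ratio is $\Theta(\Delta)$. Without any assumption on supply, we compare the gain from trade with that of clearing each round's arrivals separately. In arbitrarily thick markets, the best fraction that can be guaranteed lies between about $1/\Delta$ and $4/\Delta$. Finally, if there are at least two sellers, all patient, and no more buyers than sellers, we give a deterministic, truthful and $4$-competitive auction with no deficit.

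## 1 Introduction

In a double auction, sellers submit asks and buyers submit bids for one commodity, and an auctioneer decides who trades and at what prices. A truthful auction that traders join voluntarily cannot be both efficient and free of deficit [15]. In a static market this conflict fades as the market grows: McAfee's auction [14] runs no deficit and gives up only the least valuable trade. In an *online* double auction, traders come and go. The auctioneer must act without knowing who will come next, and a trader can lie about when he is available as well as about his valuation.

Zhao, Zhang and Perrussel [17] showed that weak prior information can be enough online. If sellers are patient and demand does not exceed supply, their greedy auction is $2$-competitive for social welfare, whatever the valuations and the order of the buyers. To handle sellers who come and go, they proposed to decompose a rising market into consecutive sub-markets. Their auctions can run a deficit, and they left budget balance open. Conversely, the auctions of Bredin, Parkes and Duong [5, 6] are truthful and run no deficit when patience is bounded, but their efficiency was evaluated experimentally.

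This paper asks how efficient a truthful online double auction without deficit can be. We find that budget balance costs a constant factor when sellers are patient, and a polynomial factor when they can misreport their active times.

### 1.1 Contributions

Let each trader be active for at most $\Delta$ rounds. A round plays the role of a sub-market in [17]. Call a market *covered* if each buyer can be assigned two sellers of his own who are active together in one of his rounds. For individually rational auctions that are truthful in expectation and run no deficit, we obtain the following competitive ratios for social welfare.

| Sellers | Buyers | Supply assumption | Lower bound | Upper bound |
|---|---|---|---|---|
| patient | may wait | at least two sellers, demand $\le$ supply | | $4$ (Thms. 4–6) |
| dynamic | one round each | covered | $\lfloor\sqrt\Delta\rfloor/36$ (Thm. 1) | $84\lceil\sqrt\Delta\rceil$ (Thms. 7, 8) |
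| dynamic | may wait | covered | $(\Delta-1)/2$ (Thm. 3) | $\Delta$ (Thm. 9) |

The middle row is the main result. Its lower bound holds in rising markets with arbitrarily many traders per round. It remains $\Omega(\sqrt\Delta)$ when supply exceeds demand by any constant factor in every round. Hence no decomposition into sub-markets can preserve truthfulness, budget balance and a constant ratio together. In the same environment, ratio $2$ is achievable if we allow a deficit or if active times are verifiable (Proposition 1).

The matching auction has to favour sellers who are about to leave, without rewarding sellers who pretend to be. It offers a large chance of a low price to the first kind of seller, and a small chance of a high price to the others.

We also consider the gain from trade, with no assumption on supply. If active times are verifiable, McAfee's auction can be run on each round's arrivals, and in thick markets it obtains almost all of the gain available within these groups. If active times are private, no auction guarantees more than a $4/\Delta$ fraction of that gain, however thick the market (Theorem 2). Opening the market once every $\Delta$ rounds guarantees almost $1/\Delta$ (Theorem 9).

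### 1.2 Related Work

The closest work is [17], whose objective and permitted misreports we adopt, and [5, 6], from which we take discrete rounds and bounded patience. Blum, Sandholm and Zinkevich [3] gave a truthful online double auction whose ratio is logarithmic in a known range of valuations. Our upper bounds need no such range. Our hard instances use valuations that grow exponentially over the rounds, so they do not conflict with [3].

Later guarantees for online two-sided markets rely on stochastic information: random arrival order [7, 10], samples [9], known distributions [4, 12] or stationary arrivals [8]. Giannakopoulos, Koutsoupias and Lazos [12] also use a balance condition between supply and demand, together with known distributions. Garrett [11] showed that *exactly* efficient repeated bilateral trade with uncertain arrival times requires a deficit. To our knowledge, no earlier work determines the loss caused by budget balance and private active times in an adversarial market.

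We use several known tools: trade reduction [14] and its seller-priced variant [2], critical-value payments [16], Glover's earliest-deadline rule [13], and the price curve of a constant-product market maker [1]. Pricing a trader from the others' reports and stopping a geometrically growing input are standard ideas. Our rounding step is a fractional form of greedy edge colouring.

Section 2 defines the model, and Section 3 proves the impossibility results. Sections 4, 5 and 6 give the auctions for the three rows of the table. Section 7 discusses what remains open.

## 2 Preliminaries and Notations

A finite set $S$ of **sellers** and a finite set $B$ of **buyers** trade in rounds $1,2,\dots$. Each seller (she) owns one unit and each buyer (he) wants one. Trader $i$ has a private **type** $\theta_i=(v_i,a_i,d_i)$, where $v_i\ge0$ is the valuation and the rounds $a_i,\dots,d_i$ form the **active time**. The auctioneer knows a **patience bound** $\Delta\ge2$ with $d_i-a_i+1\le\Delta$ for all $i$. A buyer is **impatient** if $a_i=d_i$.

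A trader may report any valuation and any nonempty subinterval of the true active time. Ties are broken by fixed identifiers.

**Definition 1.** An **online double auction (ODA)** receives each report in its reported arrival round. In each round it matches some disjoint buyer–seller pairs among the unmatched traders reported to be active. By the reported departure of $i$ it fixes an amount $x_i\ge0$, which $i$ pays if a buyer and receives if a seller. Its decisions depend only on the reports received so far and on its own random coins.

A buyer's **utility** is his valuation if he trades, minus $x_i$. A seller's utility is $x_i$, minus her valuation if she trades. Sellers who do not trade may be paid. Reports do not depend on the coins.

**Definition 2.** An ODA is **admissible** if it has the following three properties, with expectations taken over its coins.

- It is **truthful**: for all reports of the others, reporting the true type maximises a trader's expected utility.
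- It is **individually rational**: this maximum is nonnegative.
- It is (weakly) **budget balanced**: on every profile, the auctioneer's expected total profit is nonnegative.

Our lower bounds need only this definition. The admissible auctions we construct are individually rational and free of deficit for every outcome of the coins and at every moment. When we speak of impatient buyers, an ODA need only be defined on profiles whose buyers are all impatient.

Write $v(X)=\sum_{i\in X}v_i$. The **gain from trade** $G$ is the total valuation of the matched buyers minus that of the matched sellers. The **social welfare** is $W=v(S)+G$, the total valuation of those who end up with a unit. Let $Opt$ be the largest welfare achievable offline. An ODA is **$c$-competitive** on a class of profiles if $Opt\le c\,\mathbb E[W]$ on each of them. Clearly
$$Opt\le v(S)+v(B).\tag{1}$$
The traders' utilities $u_i$ and the auctioneer's profit add up to $G$. Thus an admissible ODA satisfies
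$$0\le\sum_i\mathbb E[u_i]\le\mathbb E[G].\tag{2}$$

**Definition 3.** A profile is **$K$-covered** if each buyer can be assigned a round in his active time and $K$ sellers active in that round, with no seller assigned to two buyers. It is **covered** if it is $2$-covered.

This condition does not involve valuations, and the auctioneer is not told the assignment. We ask for a second seller because a single buyer–seller pair admits no prior-free approximation under budget balance [9]. Assumptions on supply are used only to bound welfare. Our auctions remain truthful when they fail.

**Definition 4.** The **cohort** of round $t$ is the set of traders who arrive in round $t$. The **decomposed optimum** $G_{dec}$ is the sum, over all cohorts, of the largest gain from trade within the cohort. A profile is **$\kappa$-thick** if, in every nonempty cohort, the $\kappa$-th highest bid and the $\kappa$-th lowest ask exist and the bid is at least the ask.

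## 3 No Admissible ODA Has a Ratio Independent of Patience

The first two bounds come from the following tension. The auctioneer can serve buyers from a small stock of long-lived sellers, but that stock runs out. If it turns to short-lived sellers, every long-lived seller can imitate them and must be compensated. This includes those who have already sold.

Fix an integer $k\ge1$ and reals $L>1$, $\lambda>0$ and $H\ge2$. Let $\gamma=2(L-1)$, and suppose that $N=(\gamma+\Delta)\lambda$ is an integer. Draw a market as follows.

- In each round $t\le\Delta$ there are $k$ buyers of type $(LH^t,t,t)$.
- There are $N$ sellers with independent types. A seller is *long*, of type $(0,1,\Delta)$, with probability $\gamma/(\gamma+\Delta)$. For each $t\le\Delta$ she is *$t$-local*, of type $(H^t,t,t)$, with probability $1/(\gamma+\Delta)$.

The number $Z_t$ of $t$-local sellers has mean $\lambda$ and variance at most $\lambda$. Let $\theta^t$ be the random profile consisting of the traders who arrive by round $t$.

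**Lemma 1.** *For every admissible ODA for impatient buyers there is a round $t\le\Delta$ such that, in expectation over the profile and the coins,*
$$\mathbb E[G(\theta^t)]\le\Big(\frac{4L(L-1)\lambda}{\Delta}+\frac{4Lk}{H}\Big)H^t .$$

*Proof.* Run the ODA on $\theta^\Delta$. Let $X_t$ and $Y_t$ be the expected numbers of local and long sellers matched in round $t$. There are $\gamma\lambda$ long sellers in expectation, so some $t$ has $Y_t\le\gamma\lambda/\Delta$. Fix this $t$. The ODA is online, so $X_t$ and $Y_t$ are unchanged if it is run on $\theta^t$.

Let $g=\mathbb E[G(\theta^t)]/H^t$. No buyer of $\theta^t$ is active after round $t$, and the buyers of earlier rounds have total valuation at most $2LkH^{t-1}$. Hence
$$g\le(L-1)X_t+LY_t+2Lk/H.\tag{3}$$

Let $z_i$ be the probability that seller $i$ trades, given that she is $t$-local. Then $X_t=\sum_iz_i/(\gamma+\Delta)$. By individual rationality, her expected payment when she is $t$-local is at least $z_iH^t$.

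When she is long, she is permitted to report the $t$-local type, and giving up her unit costs her nothing. The others' reports are independent of her type. By truthfulness, her expected utility when she is long is therefore at least $z_iH^t$. The expected total utility of the long sellers is thus at least
$$\sum_i\frac{\gamma}{\gamma+\Delta}\,z_iH^t=\gamma X_tH^t.$$

All other expected utilities are nonnegative, so (2) gives $\gamma X_t\le g$, that is, $(L-1)X_t\le g/2$. Substituting in (3) gives $g\le2LY_t+4Lk/H$, and the bound on $Y_t$ completes the proof. ∎

**Theorem 1.** *Let $\Delta\ge4$ and $K\ge2$. If an admissible ODA for impatient buyers is $c$-competitive on $K$-covered profiles, then*
$$c\ge\frac{\lfloor\sqrt\Delta\rfloor}{18K}.$$
*This holds even if the guarantee is required only when every round that has buyers has at least a prescribed number of them.*

*Proof.* Take $L=\lfloor\sqrt\Delta\rfloor$, $H=\Delta$, any $k\ge4\Delta$, and $\lambda=2Kk$. For the round $t$ of Lemma 1,
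$$\mathbb E[G(\theta^t)]\le(8Kk+2k)H^t\le9KkH^t.$$
The expected total valuation of the sellers in $\theta^t$ is at most $2\lambda H^t=4KkH^t$. So $\mathbb E[W(\theta^t)]\le13KkH^t$.

Consider the event that $Z_u\ge Kk$ for all $u\le\Delta$. By Chebyshev's inequality it has probability at least $1-4\Delta/\lambda\ge3/4$. On this event $\theta^t$ is $K$-covered and $Opt\ge LkH^t$. Since $W\ge0$, some profile in the event has expected welfare at most $\frac43\cdot13KkH^t\le18KkH^t$. ∎

For the gain from trade, the same market with $L$ close to $1$ gives a stronger bound.

**Theorem 2.** *For every $\kappa\ge1$, every $\varepsilon>0$ and every admissible ODA, there is a $\kappa$-thick profile with impatient buyers on which $G_{dec}>0$ and*
$$\mathbb E[G]\le\frac{4+\varepsilon}{\Delta}\,G_{dec}.$$

*Proof.* Let $h\ge2$ be an integer. Take $L=1+1/h$, $H=h^2\Delta$ and $\lambda=k$, where $k$ is a multiple of $h$. Lemma 1 gives a round $t$ with
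$$\mathbb E[G(\theta^t)]\le\frac{4L^2}{\Delta}\cdot\frac{kH^t}{h}.$$

For large $k$, with probability at least $1-1/h$ we have $Z_u\ge(1-1/h)k\ge\kappa$ for all $u\le\Delta$. On this event $\theta^t$ is $\kappa$-thick, and cohort $t$ alone gives $G_{dec}\ge(1-1/h)kH^t/h$. By (2) the expected gain is nonnegative on every profile. So some profile in the event satisfies
$$\frac{\mathbb E[G]}{G_{dec}}\le\frac{4(1+1/h)^2}{(1-1/h)^2\,\Delta}.$$
Now choose $h$ large. ∎

If buyers can wait, a second obstacle appears. A buyer who could be served later may claim that he must be served now.

**Theorem 3.** *Let $K\ge2$. If buyers may wait and an admissible ODA is $c$-competitive on $K$-covered profiles, then $c\ge(\Delta-1)/K$.*

*Proof.* Fix $H\ge2$. Let $\theta$ consist of

- $K$ sellers of type $(0,1,\Delta)$;
- for each $1\le t<\Delta$, a buyer $t$ of type $(H^{2t},t,\Delta)$;
- $K(\Delta-1)$ *late* sellers of type $(H^{2\Delta},\Delta,\Delta)$.

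Let $y_t$ be the probability that buyer $t$ trades. The buyers' total valuation is at most $2H^{2\Delta-2}$, and $\mathbb E[G]\ge0$. So the expected number of late sellers who trade is at most $2/H^2$, and
$$\sum_ty_t\le K+2/H^2.$$

Let $z_t$ be the probability that buyer $t$ trades if he instead reports $(H^{2t-1},t,t)$. Individual rationality for that type bounds his expected payment by $z_tH^{2t-1}$. The misreport therefore gives him utility at least $z_t(1-1/H)H^{2t}$. His truthful utility is at most $y_tH^{2t}$, because payments are nonnegative. Hence $y_t\ge(1-1/H)z_t$.

Now alter the profile containing this misreport. Delete the buyers who arrive after round $t$, and give the late sellers valuation $0$. Nothing changes up to round $t$, so buyer $t$ still trades with probability $z_t$. The new profile is $K$-covered: assign the first $K$ sellers to buyer $t$ and late sellers to the earlier buyers. On this profile $Opt\ge H^{2t-1}$ and $\mathbb E[W]\le z_tH^{2t-1}+2H^{2t-2}$. Thus $z_t\ge1/c-2/H$.

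Together these give $(\Delta-1)(1-1/H)(1/c-2/H)\le K+2/H^2$. Let $H\to\infty$. ∎

## 4 A Deterministic & Budget Balanced Auction for Patient Sellers

We first treat the environment of the greedy auction of [17]. The market has a known opening and closing time, and sellers are **patient**, meaning active throughout. Buyers have arbitrary active times.

### 4.1 Specification of $\mathcal M_{curve}$

Sellers who report a shorter active time are ignored. Let the remaining asks be $s_1\le\dots\le s_n$, with sum $\sigma$. If $n<2$, nothing is traded.

> **The auction $\mathcal M_{curve}$**
>
> 1. Consider the first $n$ buyers in order of arrival. Reject any later buyer.
> 2. When $q-1$ units have been sold, quote
> $$p_q=\frac{n\sigma}{(n-q)(n-q+1)}\quad(q<n),\qquad p_n=\frac{nA}{n-1},$$
> where $A$ is the sum of the bids of the first $n-1$ winners.
> 3. A buyer who bids at least the current quote $p_q$ pays $p_q$ and is matched with the seller of rank $q$. Any other buyer is rejected.
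> 4. At closing time, pay each matched seller her critical value, the supremum of the asks with which she would have been matched.

The quotes telescope:
$$p_1+\dots+p_q=\frac{q\sigma}{n-q}\qquad(q<n).\tag{4}$$
Equivalently, the product of the remaining stock and of $\sigma$ plus the revenue stays constant, as in a constant-product market maker [1]. By (4), once $n-1$ units are sold we have $A\ge(n-1)\sigma$, and so $p_n\ge n\sigma$. The quotes are therefore nondecreasing. Also $p_q\ge\sigma/(n-q+1)\ge s_q$, so no trade lowers welfare.

For example, asks $1,2,3,6$ give first quotes $4,8,24$. If the bids are $5,7,9,20$, the first and third buyers win and pay $12$ in total. The two matched sellers receive $3$ each.

### 4.2 Properties of $\mathcal M_{curve}$

**Theorem 4.** *With patient sellers, $\mathcal M_{curve}$ is truthful and individually rational. Raising an ask never increases the number of sales.*

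The proof is in the Appendix.

**Theorem 5.** *$\mathcal M_{curve}$ never runs a deficit.*

*Proof.* Sellers are paid last, so it suffices to compare totals. Let $q$ units be sold.

Suppose that $q<n$. If a matched seller asked more than $s_{q+1}$, her rank would exceed $q$, while at most $q$ units would be sold. So the sellers receive at most $qs_{q+1}\le q\sigma/(n-q)$. By (4) this is the revenue.

Suppose that $q=n$, and that some seller would be matched with ask $z$. If $z\le s_n$, then $z\le\sigma\le A/(n-1)$. If $z>s_n$, her rank would be $n$, so the same $n$ buyers would all win. Applying (4) to that run gives $A\ge(n-1)z$. In both cases $z\le A/(n-1)$. So the last price $p_n$ alone pays all $n$ sellers. ∎

**Theorem 6.** *With $n\ge2$ patient sellers and at most $n$ buyers, $\mathcal M_{curve}$ is $4$-competitive.*

*Proof.* Let $q$ units be sold, and put $r=n-q$. Let $D=s_1+\dots+s_q$, and let $\Lambda$ be the sum of the rejected bids. By (1), $Opt\le W+D+\Lambda$. If $r=0$, then $\Lambda=0$ and $D=\sigma\le A\le W$, which suffices.

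Suppose that $r\ge1$, and put $x=q/n$. Then $D\le x\sigma$, and by (4),
$$W\ge\frac{q\sigma}{r}+\sigma-D\ge\Big(\frac{x}{1-x}+1-x\Big)\sigma=\Big(3x+\frac{(1-2x)^2}{1-x}\Big)\sigma\ge3D.$$
The first inequality also says that $n\sigma/r\le W+D$.

At most $r$ buyers are rejected, and each bids less than $p_{q+1}$. If $r\ge2$, then $\Lambda\le n\sigma/(r-1)\le2(W+D)$. If $r=1$, then $\Lambda\le p_n\le2A\le2W$. In both cases $Opt\le3W+3D\le4W$. ∎

## 5 An $O(\sqrt\Delta)$-Competitive Auction for Dynamic Sellers

In this section sellers have arbitrary private active times of at most $\Delta$ rounds, and buyers are impatient. Put
$$R=\lceil\sqrt\Delta\rceil,\qquad w=\frac1{42R^2}.$$

We can afford to give every seller probability $w$ of trading in each of her rounds. In a round with few sellers, that serves too few buyers, so some sellers must trade with the larger probability $Rw$. We divide their price by $R$. For every valuation $v\ge0$,
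$$Rw\,(Q-v)^+\le w\,(RQ-v)^+,\tag{5}$$
where $y^+=\max(y,0)$. So no seller gains by being treated in this way.

The difficulty lies in choosing these *urgent* sellers. We need three properties at once:

1. shortening an active time must not remove urgency;
2. a seller may be urgent only $O(R)$ times;
3. every round with few sellers must have enough cheap urgent ones.

### 5.1 Specification of $\mathcal M_{lottery}$

Let $m_t$ be the number of buyers in round $t$. Rounds with $m_t=0$ are skipped. Let $n_t$ be the number of sellers whose reported active time contains $t$. Throughout this section, a seller counts as active *whether or not she has already traded*. Round $t$ is **abundant** if $n_t\ge2Rm_t$, and **scarce** otherwise.

The **arrival order** and the **departure order** sort sellers by reported arrival and by reported departure, with ties broken by identifier.

**Reservations.** In round $t$, reserve the first $2m_t$ sellers in departure order among those who are active and not yet reserved. If there are fewer, reserve them all. Call this set $E_t$. The sets $E_t$ are pairwise disjoint. A reservation is only bookkeeping and does not restrict when a seller may trade.

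Let $E_t^{-i}$ be the set reserved in round $t$ when the same rule is run from the start without seller $i$. If $|E_t^{-i}|\ge2m_t-1$, let $C_t^i$ consist of its first $2m_t-1$ members in departure order, and let $Q_t^i$ be the $m_t$-th lowest ask in $C_t^i$. None of these depends on the report of $i$.

**Definition 5.** Let $t$ be a scarce round in which $i$ is active and $Q_t^i$ is defined. Seller $i$ is **urgent** in round $t$ if both of the following hold.

- **(U1)** Some member of $E_t^{-i}$ follows $i$ in departure order, or $t$ is the first round $u$ with $|E_u^{-i}|<2m_u$.
- **(U2)** At least $\lfloor m_t/4\rfloor$ members of $C_t^i$ follow $i$ in departure order, and at least $\lfloor m_t/4\rfloor$ members of $C_t^i$ precede $i$ in arrival order.

> **The auction $\mathcal M_{lottery}$**
>
> At the start, draw a secret uniform point $\xi\in[0,1)$. In each round $t$:
>
> 1. **Offers.** An offer consists of a weight, a seller price and a buyer price.
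>    - If $t$ is abundant, make an offer to each of the $Rm_t$ active sellers with the lowest asks. Its weight is $w$, and both prices equal the $(Rm_t+1)$-th lowest active ask.
>    - If $t$ is scarce, make an offer to each active seller $i$ for whom $Q_t^i$ is defined. The buyer price is $RQ_t^i$. If $i$ is urgent, the weight is $Rw$ and the seller price is $Q_t^i$. Otherwise the weight is $w$ and the seller price is $RQ_t^i$.
> 2. **Tickets.** For each offer and each buyer of the round, issue a ticket to that seller and buyer if her ask is at most the seller price and his bid is at least the buyer price. The *size* of the ticket is the weight of the offer divided by $m_t$.
> 3. **Trades.** Process the tickets in a fixed order. Give each ticket a subset of $[0,1)$ whose length is its size, using the leftmost points not given to an earlier ticket of either of its two traders. If the subset contains $\xi$, the two trade at the prices of the offer.
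>
> There are no other payments.

### 5.2 Key Properties of $\mathcal M_{lottery}$

We first show that Step 3 can always be carried out.

**Lemma 2.** *On every profile, each seller is urgent in fewer than $20R$ rounds.*

*Proof.* Fix a seller $i$. Recall that the sets $E_t^{-i}$ are pairwise disjoint.

Suppose that she has $c_1\ge1$ urgent rounds with $m_t\le3$, and let $t^*$ be the last of them. By (U1), each of these rounds $t$, with at most one exception, supplies a seller in $E_t^{-i}$ who departs no earlier than $i$. That seller has arrived by round $t\le t^*$, so she is active in $t^*$. Counting $i$ as well, we get $c_1\le n_{t^*}<2Rm_{t^*}\le6R$.

Suppose that she has $c_2\ge1$ urgent rounds with $m_t\ge4$. This time let $t^*$ be one of them with the smallest $m_t$. Each such round $t$ has $\lfloor m_t/4\rfloor\ge m_t/7\ge m_{t^*}/7$.

- If $t\le t^*$, then (U2) supplies at least $m_{t^*}/7$ sellers in $E_t^{-i}$ who depart no earlier than $i$. They are active in $t$, and hence in $t^*$.
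- If $t>t^*$, then (U2) supplies at least $m_{t^*}/7$ sellers in $E_t^{-i}$ who arrive no later than $i$. They are active in $t$, and hence in $t^*$.

Thus $c_2m_{t^*}/7\le n_{t^*}<2Rm_{t^*}$, which gives $c_2<14R$. ∎

**Lemma 3.** *On every profile, each ticket is executed with probability exactly its size, and no trader trades twice.*

*Proof.* In one round, a seller's tickets have total size at most the weight of her offer. By Lemma 2, all her tickets together have size at most
$$\Delta w+20R\cdot Rw\le21R^2w=\tfrac12.$$
A buyer's tickets have total size at most $Rw$ in an abundant round, and at most $n_tRw/m_t<2R^2w$ in a scarce round. Both bounds are below $1/2$.

When a ticket of size $y$ is processed, the earlier tickets of its two traders therefore occupy length at most $2(1/2-y)$. So there is room for it. The tickets and their subsets do not depend on $\xi$, and the subsets belonging to any one trader are disjoint. ∎

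Each ticket creates at most one new interval endpoint, so the auction runs in polynomial time.

**Theorem 7.** *With impatient buyers, $\mathcal M_{lottery}$ is admissible. Every single trade is individually rational and free of deficit.*

*Proof.* On every ticket, ask $\le$ seller price $\le$ buyer price $\le$ bid. It remains to prove truthfulness. By Lemma 3, a trader's expected utility is the sum, over his or her tickets, of the size times the utility of that trade.

*Buyers.* Offers do not depend on the amounts bid. A truthful bid collects exactly those available tickets that give the buyer nonnegative utility, which is optimal. An impatient buyer has no other active time to report.

*Sellers.* Fix the others' reports and a seller $i$ with valuation $v$. Consider a round $t$ in her reported active time. Then $n_t$ is one more than the number of other active sellers. So whether $t$ is abundant does not otherwise depend on her report. Let $\varphi_t(p)$ be the fraction of the round's buyers who bid at least $p$.

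Suppose that $t$ is abundant, and let $p$ be the $(Rm_t)$-th lowest ask among the other active sellers. She receives an offer if she asks less than $p$, and none if she asks more. Any offer she receives has price $p$. So the round contributes at most $w\varphi_t(p)(p-v)^+$ to her expected utility, with equality if she asks $v$.

Suppose that $t$ is scarce. If $Q=Q_t^i$ is undefined, the round contributes nothing. Otherwise it contributes at most
$$\varphi_t(RQ)\cdot Rw\,(Q-v)^+\quad\text{if she is urgent},\qquad \varphi_t(RQ)\cdot w\,(RQ-v)^+\quad\text{if she is not},$$
again with equality if she asks $v$. Urgency does not depend on her ask.

Hence, for any reported active time, asking $v$ is optimal in all rounds simultaneously, and it makes every contribution nonnegative.

Now let her shorten her active time. She loses the contributions of the omitted rounds. She moves weakly earlier in departure order and weakly later in arrival order, while $E_t^{-i}$ and $C_t^i$ stay fixed. So in every remaining round where she was urgent, she is still urgent. She may also become urgent in further rounds, but by (5) this cannot raise their contributions. ∎

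We now turn to welfare. The next lemma is Glover's argument [13], included for completeness.

**Lemma 4.** *On a covered profile with impatient buyers, $|E_t|=2m_t$ for all $t$.*

*Proof.* Give round $t$ a list of $2m_t$ slots, and order all slots chronologically. The reservation rule fills the slots one at a time. Since the profile is covered, some assignment fills all slots with distinct active sellers.

Suppose that such an assignment agrees with the rule before a given slot of round $t$, and puts seller $i'$ in that slot. Then $i'$ is active and not yet reserved, so the rule picks some $i$ with $d_i\le d_{i'}$. If $i\ne i'$, put $i$ in the slot instead. If $i$ occupied a later slot, of round $u$, move $i'$ there. This is allowed because $a_{i'}\le t\le u\le d_i\le d_{i'}$. The assignment now agrees with the rule on one more slot, and the lemma follows by induction. ∎

On a covered profile, let $Q_t$ be the $(m_t+1)$-th lowest ask in $E_t$.

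**Lemma 5.** *In each scarce round $t$ of a covered profile, at least $m_t/2$ sellers $i$ are urgent and satisfy $v_i\le Q_t^i=Q_t$.*

*Proof.* Let $i\in E_t$. She was not reserved earlier, so $E_u^{-i}=E_u$ for all $u<t$. By Lemma 4 these sets have full size.

In round $t$, the set $E_t^{-i}$ consists of $E_t\setminus\{i\}$ and the next available seller in departure order, if one exists. If one exists, she follows $i$. If not, $t$ is the first round in which the rule without $i$ falls short. Either way (U1) holds and $C_t^i=E_t\setminus\{i\}$.

Within $E_t$, condition (U2) therefore fails only for the last $\lfloor m_t/4\rfloor$ sellers in departure order and the first $\lfloor m_t/4\rfloor$ in arrival order. So at least $m_t/2$ of the $m_t$ cheapest sellers in $E_t$ are urgent. For each of them, the $m_t$-th lowest ask in $E_t\setminus\{i\}$ is $Q_t$, and $Q_t\ge v_i$. ∎

**Theorem 8.** *$\mathcal M_{lottery}$ is $84\lceil\sqrt\Delta\rceil$-competitive on covered profiles with impatient buyers.*

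*Proof.* Let $P_t$ be the common price if round $t$ is abundant, and let $P_t=RQ_t$ if it is scarce. Consider a buyer of round $t$ whose valuation is at least $P_t$. His tickets with buyer price $P_t$ have total size $Rw$ in an abundant round. By Lemma 5 they have total size at least $Rw/2=1/(84R)$ in a scarce round.

Every trade gains at least the buyer's valuation minus the buyer price, and this amount is nonnegative. Writing $B_t$ for the buyers of round $t$, we get
$$84R\;\mathbb E[G]\ \ge\ \sum_t\sum_{j\in B_t}(v_j-P_t)^+\ \ge\ v(B)-\sum_tm_tP_t.\tag{6}$$

In a scarce round, at least $m_t$ sellers of $E_t$ ask at least $Q_t$, so $m_tP_t\le R\,v(E_t)$. The sets $E_t$ are disjoint. Hence scarce rounds contribute at most $R\,v(S)$ to $\sum_tm_tP_t$.

In an abundant round, at least $n_t-Rm_t\ge Rm_t$ active sellers ask at least $P_t$. So $m_tP_t$ is at most $1/R$ times the total valuation of the active sellers. Each seller is active in at most $\Delta\le R^2$ rounds. Hence abundant rounds also contribute at most $R\,v(S)$.

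Combining these bounds with (1) and (6),
$$Opt\le v(S)+v(B)\le(2R+1)\,v(S)+84R\;\mathbb E[G]\le84R\;\mathbb E[W].\qquad∎$$

**Corollary 1.** *On covered profiles with impatient buyers, the best competitive ratio of an admissible ODA is $\Theta(\sqrt\Delta)$.*

## 6 Reducing Online Double Auctions to Static Ones

The remaining upper bounds use two known static auctions. Both are deterministic, truthful, individually rational and free of deficit. Sort the bids as $b_1\ge b_2\ge\cdots$ and the asks as $s_1\le s_2\le\cdots$.

- **McAfee's auction** [14] obtains at least a $1-1/k$ fraction of the optimal gain from trade, where $k$ is the largest index with $b_k\ge s_k$.
- **Seller Trade Reduction (STR)** [2] finds the largest $k$ with $b_k\ge s_{k+1}$, and matches the $k$ highest bids with the $k$ lowest asks. Matched sellers receive $s_{k+1}$. Matched buyers pay $\max(b_{k+1},s_{k+1})$, where a missing $b_{k+1}$ counts as $0$. If no such $k$ exists, nothing is traded.

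**Lemma 6.** *If a static market contains a set $J$ of $m$ buyers and a set $E$ of $2m$ sellers, then STR gains at least $v(J)-v(E)$.*

*Proof.* Assume that $m\ge1$, and let $Q$ be the $(m+1)$-th lowest ask in $E$. Then $mQ\le v(E)$. Let $h\le m$ be the number of buyers in $J$ who bid at least $Q$. If $h\ge1$, then $b_h\ge Q\ge s_{h+1}$. So STR makes at least $h$ trades, and the first $h$ use asks of at most $Q$. No trade has negative gain. The total gain is therefore at least $\sum_{j\in J}(v_j-Q)^+\ge v(J)-v(E)$. ∎

### 6.1 The Reduction

> **The periodic auction $\mathcal P_{\mathcal A}$ based on a static auction $\mathcal A$**
>
> 1. Draw a residue modulo $\Delta$ uniformly at random. The rounds with this residue are *open*.
> 2. In each open round, run $\mathcal A$ on all active traders. In other rounds do nothing.

### 6.2 Key Properties

**Theorem 9.** *Let both buyers and sellers have arbitrary private active times of at most $\Delta$ rounds. Then $\mathcal P_{STR}$ and $\mathcal P_{McAfee}$ are admissible. Moreover:*

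1. *$\mathcal P_{STR}$ is $\Delta$-competitive on covered profiles;*
2. *$\mathcal P_{McAfee}$ has $\mathbb E[G]\ge(1-1/\kappa)\,G_{dec}/\Delta$ on $\kappa$-thick profiles.*

*Proof.* An active time contains at most one open round, so shortening it can only exclude the trader. Admissibility is therefore inherited from the static auction. Each round is open with probability $1/\Delta$.

For the first claim, fix an assignment as in Definition 3. In each open round, apply Lemma 6 to the buyers assigned to that round and to their sellers. This gives $\Delta\,\mathbb E[G]\ge v(B)-v(S)$. By (1),
$$Opt\le2v(S)+\Delta\,\mathbb E[G]\le\Delta\,\mathbb E[W].$$

For the second claim, the traders active in an open round include its cohort. Adding traders lowers neither the optimal gain nor the largest index $k$ with $b_k\ge s_k$. So an open round gains at least $1-1/\kappa$ times the optimum of its cohort. ∎

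By Theorems 2 and 3, both guarantees are optimal up to a constant factor (for $\kappa\ge2$ in the second). Finally, we show that the loss in Corollary 1 requires both budget balance and private active times.

**Proposition 1.** *Consider covered profiles with impatient buyers.*

1. *If active times cannot be misreported, there is a deterministic, admissible and $2$-competitive ODA.*
2. *If active times are private but deficits are allowed, there is a deterministic, truthful, individually rational and $2$-competitive ODA.*

*Proof.* For the first claim, run STR in round $t$ on $B_t$ and the reserved sellers $E_t$. These sets do not depend on valuations, and each trader belongs to at most one of them. So the auction is admissible. Lemmas 4 and 6 give $G\ge v(B)-v(S)$, and hence $Opt\le2v(S)+G\le2W$.

For the second claim, use the same auction and add a bonus. A seller who reports the active time $I$ receives $|I|\,\beta(I)$ on departure, where $\beta(I)$ is the highest bid placed during $I$, or $0$ if there is none. The bonus does not depend on her ask. So with her true active time $I$, a truthful ask is optimal and gives utility at least $|I|\beta(I)$. If she reports $I'\subsetneq I$, a trade pays her at most $\beta(I')$. Her utility is then at most $(|I'|+1)\beta(I')\le|I|\beta(I)$. Buyers and welfare are unaffected. ∎

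## 7 Conclusion

With at least two patient sellers and no excess demand, budget balance is compatible with a constant competitive ratio. Once sellers have private active times, this is no longer so, even in thick and rising markets with surplus supply. On covered markets the optimal ratio is $\Theta(\sqrt\Delta)$ if buyers are impatient and $\Theta(\Delta)$ if they can wait.

Three questions remain open. First, Theorem 3 uses buyers whose assigned sellers arrive after them. If buyers can wait but each must be covered in his arrival round, our results place the ratio only between $\Omega(\sqrt\Delta)$ and $\Delta$. Second, $\mathcal M_{lottery}$ is truthful in expectation. We do not know whether its ratio can be attained by an auction that is truthful for every outcome of the coins. Third, Theorem 1 shows that a constant ratio on $K$-covered markets requires $K=\Omega(\sqrt\Delta)$. We do not know whether that much supply suffices for impatient buyers.

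## References

1. Angeris, G., Chitra, T.: Improved price oracles: constant function market makers. In: ACM AFT (2020)
2. Babaioff, M., Goldner, K., Gonczarowski, Y.A.: Bulow-Klemperer-style results for welfare maximization in two-sided markets. In: SODA (2020). arXiv:1903.06696
3. Blum, A., Sandholm, T., Zinkevich, M.: Online algorithms for market clearing. J. ACM 53(5) (2006) 845–879
4. Braun, A., Kesselheim, T.: Truthful mechanisms for two-sided markets via prophet inequalities. In: EC (2021). arXiv:2105.15032
5. Bredin, J., Parkes, D.C.: Models for truthful online double auctions. In: UAI (2005). arXiv:1207.1360
6. Bredin, J., Parkes, D.C., Duong, Q.: Chain: a dynamic double auction framework for matching patient agents. J. Artif. Intell. Res. 30 (2007) 133–179
7. Chen, X., Hu, X., Wang, C., Xiong, Y., Ye, Q.: Online trading as a secretary problem variant. arXiv:2604.15933 (2026)
8. Cohen, I.R.: Balanced posted prices in stationary two-sided markets. arXiv:2610.31153 (2026)
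9. Dütting, P., Fusco, F., Lazos, P., Leonardi, S., Reiffenhäuser, R.: Efficient two-sided markets with limited information. In: STOC (2021). arXiv:2003.07503
10. Feldman, M., Gonen, R.: Online truthful mechanisms for multi-sided markets. arXiv:1604.04859 (2016)
11. Garrett, D.F.: Ready to trade? On budget-balanced efficient trade with uncertain arrival. Games Econ. Behav. 138 (2023) 161–170
12. Giannakopoulos, Y., Koutsoupias, E., Lazos, P.: Online market intermediation. In: ICALP (2017). arXiv:1703.09279
13. Glover, F.: Maximum matching in a convex bipartite graph. Naval Res. Logist. Quart. 14(3) (1967) 313–316
14. McAfee, R.P.: A dominant strategy double auction. J. Econ. Theory 56(2) (1992) 434–450
15. Myerson, R.B., Satterthwaite, M.A.: Efficient mechanisms for bilateral trading. J. Econ. Theory 29(2) (1983) 265–281
16. Parkes, D.C.: Online mechanisms. In: Algorithmic Game Theory. Cambridge University Press (2007)
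17. Zhao, D., Zhang, D., Perrussel, L.: Decomposing truthful and competitive online double auctions. arXiv:1311.0198 (2013)

## Appendix

### Proof of Theorem 4

*For buyers.* Fix a buyer and run the auction without him, taking the quote to be infinite once $n$ buyers have been considered. The quotes in this run are nondecreasing. Wherever he enters the order, he faces the quote standing at that point of this run, and that quote does not depend on his bid. So it is optimal to arrive as early as possible and to bid his valuation, and doing so gives nonnegative utility. His departure time is never used.

*For sellers.* Fix the other reports, and let a patient seller lower her ask. Then $\sigma$ falls, and so do $p_1,\dots,p_{n-1}$.

We claim that for each $q<n$, if the $q$-th sale took place before the change, it now takes place no later. By induction, the first $q-1$ sales now take place no later than before. So when the former $q$-th winner is considered, either the $q$-th sale has already occurred, or he faces a lower quote $p_q$ and accepts it. This proves the claim.

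If all $n$ units were sold before the change, then the first $n$ buyers all won. By the claim, the first $n-1$ still win. So $A$ and $p_n$ are unchanged, and the last buyer still wins. Thus lowering an ask never reduces the number of sales.

Lowering her ask also cannot worsen her rank. A seller is matched exactly when her rank is at most the number of sales, so a matched seller stays matched. Her critical value $\tau$ does not depend on her own ask. She is matched and paid $\tau$ when she asks less than $\tau$, and she is unmatched and unpaid when she asks more. A truthful ask therefore gives her the best possible utility, $(\tau-v_i)^+$. If no ask gets her matched, every ask gives utility $0$. Reporting a shorter active time excludes her and gives utility $0$. ∎
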